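# Sharp Dimension Bounds for Switching Time Optimization with Multiple Time-delays

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of a switched system with $n$ states and several constant time-delays as a function of its switching times. Let $N$ be the number of distinct nonnegative integer combinations of the delays that are smaller than the terminal time. Suppose that the terminal time exceeds the sum of the smallest and largest delays, and allow smooth time-dependent subsystems. We first prove that the minimum durations can be chosen so that every smooth function of $d$ switching times is exactly a cost function if and only if $d\le nN$. We then consider smooth delay-free switched systems that have the same cost and whose switching times are affine in the original ones. In the worst case such a system needs at least $nN-1$ states, even locally, while $nN$ states suffice near almost every switching time vector. Finally, for a single delay, we give a realization theorem for prescribed minimum durations with a long final stage, and an obstruction that needs only continuously differentiable data.

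## 1 Introduction

A *switched time-delay system* runs through a sequence of delay-differential equations, passing from one to the next at times chosen by the controller. Without delays, these times are commonly optimized through the *time-scaling transformation*, which moves them to fixed points of a new time axis [2,3]. This transformation does not preserve constant delays. Liu, Loxton and Teo [1] therefore work in the original time variable. They obtain the gradient of the cost from one costate system, for any number of delays, and pass it to a general nonlinear programming solver.

There are two other approaches. The hybrid transformations of [4,5] fix the switching times but retain delays, which become variable. Alternatively, the delays can be removed by introducing shifted copies of the state, following Bellman [6] and Guinn [7]. Reference [8] combines a reduction of this kind with time-scaling. The number of copies grows with the horizon, and it can be exponential in the number of delays.

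Two questions arise about how far the approach in [1] can be improved: (i) can the delays be removed with substantially fewer states; and (ii) does the cost of a low-dimensional delay system have special structure that a general solver ignores?

The closest results known to us concern the expressive power of delay equations. Faria and Magalhães [9] relate the number of delays in a scalar equation to the flows that it can produce near an equilibrium. Stelzer et al. [10] emulate a finite neural network by a scalar equation with many modulated delays. Kuehn and Kuntz [11] represent Lipschitz maps exactly by delay equations that have at least as many states as inputs. These works do not determine how many inputs a given state dimension, set of delays and horizon can support.

We show that both questions are governed by the number $nN$ defined in the abstract. For smooth time-dependent data and a horizon longer than the sum of the smallest and largest delays, $nN$ is exactly the largest number of switching times for which the cost can be an arbitrary smooth function on a suitable feasible set (Theorem 3). Consequently, Bellman's reduction is optimal to within one state among the delay-free reformulations defined in Section 2 (Theorem 4). The main difficulty is at the threshold itself, where every available coordinate holds data and none is free for intermediate results.

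Our tools have classical origins. The construction combines commutators of flows with Moser's iteration and analytic smoothing [12]. A related exact controllability theorem of Agrachev and Caponigro [13] allows vector fields to be multiplied by functions of all coordinates, which is not possible here. The lower bounds use the coefficient counting of Hilbert and Ostrowski [14], and a continuous form of the cut-and-paste argument from communication complexity [15,16].

## 2 Problem Formulation

We use the model of [1], with its system parameters held fixed:

$$\dot x(t)=f^i(t,x(t),x(t-\alpha_1),\dots,x(t-\alpha_m)),\quad t\in(\tau_{i-1},\tau_i],\quad i=1,\dots,p, \tag{1}$$

where $x(t)\in\mathbb R^n$ and $x(t)=\phi(t)$ for $t\le0$. Here $0<\alpha_1<\dots<\alpha_m$, $\tau_0=0$ and $\tau_p=T$. There are $d=p-1\ge1$ switching times. Given *minimum durations* $\Delta_i>0$ with $\sum_i\Delta_i<T$, the feasible set and the cost are

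$$\mathcal T=\{\tau\in\mathbb R^d:\tau_i-\tau_{i-1}\ge\Delta_i,\ i=1,\dots,p\},\qquad J(\tau)=\Phi(x(T|\tau)).$$

The following conditions are in force throughout.

**Assumption 1** *The functions $f^i$ and $\Phi$ are $C^1$, and $\phi$ is $C^2$.*

**Assumption 2** *Each $f^i$ grows at most linearly in its state arguments, uniformly for $t\in[0,T]$.*

The system is *smooth* if $f^i$, $\phi$ and $\Phi$ are $C^\infty$. Define

$$S=\Big\{\sum_{j}k_j\alpha_j:\ k_j\in\{0,1,2,\dots\}\Big\}\cap[0,T),\qquad N=|S|.$$

For one delay $\alpha$, we have $N=\lceil T/\alpha\rceil$.

For given $n$ and given delays, we call $\mathcal T$ *universal* if every $F\in C^\infty(\mathbb R^d)$ coincides on $\mathcal T$ with the cost of some smooth system (1).

Let $U\subset\mathbb R^d$ be nonempty and open. A *delay-free reformulation of dimension $\nu$* of a function $J$ on $U$ is a system

$$\dot z(t)=X^l(t,z(t)),\quad z(t)\in\mathbb R^\nu,\quad t\in(b_{l-1},b_l],\quad l=1,\dots,L, \tag{2}$$

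together with a terminal cost $\Psi$, such that $\Psi(z(b_L))=J(\tau)$ on $U$. We require $X^l$ and $\Psi$ to be smooth, and the times $b_0<\dots<b_L$ and the initial state $z(b_0)$ to be affine functions of $\tau$. The number $L$ is unrestricted, and the fields $X^l$ need bear no relation to the $f^i$. Ordinary time-scaling applies to (2).

## 3 Realization of Cost Functions

### 3.1 Preliminaries

Let $V$ be a rooted tree with $q$ vertices and root $o$, and let $e_o$ be the corresponding unit vector in $\mathbb R^V$. A vector field $h(z)\partial_v$ is *local* if $h$ depends only on $z_v$ and on the coordinates of the children of $v$. A *move* of degree at most $K$ and duration $\delta$ is the time-$\delta$ flow of a local field with

$$h(z)=\beta\cos(\omega\cdot z+\vartheta),\qquad |\beta|\le1,\quad \omega\in\mathbb Z^V,\quad|\omega|_\infty\le K.$$

The inverse of a move is a move of the same degree and duration.

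Let $\Omega_\sigma=\{z\in\mathbb C^V:|\operatorname{Im}z|_\infty<\sigma\}$, and let $\|\cdot\|_\sigma$ be the supremum norm on this strip. *Periodic* means $2\pi$-periodic in each coordinate. A *bump* is a nonnegative smooth function of one variable with compact support and integral one.

**Lemma 1** *There is a constant $C\ge1$, depending only on $q$, with the following property. Let $K\ge1$ and $0<\rho\le(CK^{q+1})^{-q}$. Let $P$ be a real trigonometric polynomial with frequencies $|\omega|_\infty\le K$ and coefficients $|\hat P(\omega)|\le\rho$. Then some composition of at most $CK^q$ moves, of degree at most $2K$ and duration $\rho^{1/q}$, has the form $W(z)=z+w(z)e_o$, where $w$ is periodic and holomorphic on $\Omega_{1/K}$, and*

$$\|w-P\|_{1/K}\le CK^{(q+1)^2}\rho^{1+1/q}.$$

*Proof* Fix a frequency $\omega$. With products taken over the children $c$ of the vertex in question, define the complex local fields

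$$Y_o=\frac{\hat P(\omega)}{\rho}\,e^{i\omega_oz_o}\prod_c(-ie^{iz_c})\,\partial_o,\qquad Y_v=e^{i(\omega_v-1)z_v}\prod_c(-ie^{iz_c})\,\partial_v\quad(v\ne o).$$

Write $[Y,X]=DX\,Y-DY\,X$. If $h\partial_v$ is local and $v\ne o$, then $h$ does not depend on $z_o$, so $[h\partial_v,g\partial_o]=h(\partial_vg)\partial_o$.

List the vertices as $o,v_2,\dots,v_q$, with parents before children. Bracketing with $Y_v$ replaces the factor $-ie^{iz_v}$ by $e^{i\omega_vz_v}$ and introduces the factors for the children of $v$. Hence

$$[Y_{v_q},[\dots,[Y_{v_2},Y_o]\dots]]=\rho^{-1}\hat P(\omega)e^{i\omega\cdot z}\partial_o.$$

Split each $Y_v$ into real and imaginary parts, take the real part of this identity, and sum over $\omega$. This writes $\rho^{-1}P\partial_o$ as a sum of at most $2^q(2K+1)^q$ brackets of the same shape, whose entries generate moves of degree at most $2K$. Signs are absorbed into the innermost entry.

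If $U_\delta=\mathrm{id}+\delta^kX+O(\delta^{k+1})$ and $E_\delta$ is the flow of $Y$, then

$$U_\delta^{-1}\circ E_\delta^{-1}\circ U_\delta\circ E_\delta=\mathrm{id}+\delta^{k+1}[Y,X]+O(\delta^{k+2}).$$

If $U_\delta$ changes only $z_o$ and $Y$ is local at a vertex other than $o$, this commutator also changes only $z_o$. Apply the formula repeatedly to each bracket and compose the results. We obtain a composition $W_\delta$ of at most $C_1K^q$ moves of duration $\delta$, where $C_1=C_1(q)$. It changes only $z_o$ and satisfies

$$W_\delta=\mathrm{id}+\delta^q\rho^{-1}Pe_o+O(\delta^{q+1}). \tag{3}$$

All the fields used are bounded by $e^{4q}$ on $\Omega_{2/K}$. Put $\delta_0=(e^{4q}C_1K^{q+1})^{-1}$. For complex $|\delta|<\delta_0$ and $z\in\Omega_{1/K}$, the map $W_\delta(z)$ is therefore holomorphic and displaces $z$ by at most $1/K\le1$. By Cauchy's inequalities, the remainder in (3) is at most $2(|\delta|/\delta_0)^{q+1}$ when $|\delta|\le\delta_0/2$. Take $\delta=\rho^{1/q}$. ∎

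The next lemma removes the error. The moves must become small fast enough for infinitely many of them to form a single smooth vector field.

**Lemma 2** *Let $G\in C^\infty(\mathbb R^V)$ and let $Q\subset\mathbb R^V$ be compact. For all sufficiently small $\varepsilon>0$, there are bounded smooth functions $h_v(\theta,z)$, vanishing for $\theta\notin[0,1]$, such that each $h_v(\theta,\cdot)\partial_v$ is local and the solutions of*

$$dz_v/d\theta=h_v(\theta,z),\qquad v\in V, \tag{4}$$

*satisfy $z(1)=z(0)+\varepsilon G(z(0))e_o$ whenever $z(0)\in Q$.*

*Proof* After rescaling $z$ and changing $G$ away from $Q$, we may assume that $G$ is periodic. Put

$$\kappa=1/q,\quad a=(q+1)^2,\quad \mu=(2q+1)(a+2),\quad K_{j+1}=K_j^{1+\kappa/2},\quad\sigma_j=1/K_j.$$

We choose $K_0$ large, depending only on $q$, and then choose $\varepsilon$ small. In particular, we require $\sigma_{j+1}\le\sigma_j/4$ and $K_0\ge8C$. Call a sequence *negligible* if it is $O(K_j^{-M})$ for every $M$. Since $(1+\kappa)/(1+\kappa/2)=1+1/(2q+1)$,

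$$M\ge\mu,\quad0\le\rho\le K_j^{-M}\quad\Longrightarrow\quad K_{j+1}^a\rho^{1+\kappa}\le K_{j+1}^{-M-2}. \tag{5}$$

Let $G_j$ be the Fourier truncation of $G$ to $|\omega|_\infty\le K_j$, and let $H_j=\mathrm{id}+\varepsilon G_je_o$. We shall construct compositions of moves $W_j=\mathrm{id}+w_je_o$. Define $A_j$, $r_j$ and $\rho_j$ by

$$A_0=\mathrm{id},\quad A_{j+1}=A_j\circ W_j,\quad H_j\circ A_j=\mathrm{id}+r_je_o,\quad\rho_j=\|r_j\|_{\sigma_j}.$$

We prove by induction that

$$\rho_j\le K_j^{-\mu},\qquad\|w_j\|_{\sigma_{j+1}}\le2K_j^{-\mu}. \tag{6}$$

The first inequality holds for $j=0$ if $\varepsilon$ is small. Suppose that it holds at $j$, and that both hold at all smaller indices.

*Step 1: choice of $W_j$.* We have $|\hat r_j(\omega)|\le\rho_je^{-\sigma_j|\omega|_1}$. On $\Omega_{\sigma_j/2}$, truncating $r_j$ at degree $K_{j+1}$ therefore causes an error of at most

$$t_j=C_2K_j^q\exp(-K_j^{\kappa/2}/4),\qquad C_2=C_2(q).$$

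This sequence is negligible, and $2t_j\le K_{j+1}^{-\mu}/4$ for all $j$ if $K_0$ is large.

Apply Lemma 1 to the negative of this truncation, with $K=K_{j+1}$ and $\rho=\rho_j$. If $\rho_j=0$, take $W_j=\mathrm{id}$ instead. The smallness condition holds for large $K_0$, because $K_{j+1}\le K_j^{3/2}$ and $\mu>\frac32q(q+1)$. We obtain

$$\|w_j+r_j\|_{\sigma_{j+1}}\le\eta_j:=CK_{j+1}^a\rho_j^{1+\kappa}+t_j.$$

By (5), $\eta_j\le K_{j+1}^{-\mu}$. This gives the second inequality in (6).

*Step 2: domains.* Each $w_i$ is real on $\mathbb R^V$. The Schwarz lemma, on the complex line through $\operatorname{Re}z$ and $z$, gives

$$|\operatorname{Im}W_i(z)|_\infty\le(1+4K_i^{-\mu}K_{i+1})\,|\operatorname{Im}z|_\infty,\qquad z\in\Omega_{\sigma_{i+1}},\quad i\le j.$$

For large $K_0$, the product of all these factors is at most $2$. Thus $A_{j+1}$ is holomorphic on $\Omega_{\sigma_{j+1}}$. Both $A_{j+1}$ and $W_j$ map this strip into $\Omega_{2\sigma_{j+1}}\subset\Omega_{\sigma_j/2}$.

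*Step 3: the new error.* By definition,

$$r_{j+1}=(w_j+r_j)+(r_j\circ W_j-r_j)+\varepsilon(G_{j+1}-G_j)\circ A_{j+1}.$$

By Cauchy's inequality, the second term is at most $2K_j\rho_j(\rho_j+\eta_j)$. The third is at most $\varepsilon g_j$, where

$$g_j=e^{2q}\sum_{|\omega|_\infty>K_j}|\hat G(\omega)|.$$

This sequence is negligible because $G$ is smooth. Since $2K_j\rho_j\le1$, we obtain

$$\rho_{j+1}\le4CK_{j+1}^a\rho_j^{1+\kappa}+2t_j+\varepsilon g_j. \tag{7}$$

Choose $\varepsilon$ so that $\varepsilon g_j\le K_{j+1}^{-\mu}/4$ for all $j$. Then (5) and (7) complete the induction.

Moreover, if $M\ge\mu$ and $\rho_j\le K_j^{-M}$ for all large $j$, then (5) and (7) give $\rho_{j+1}\le K_{j+1}^{-M-1}$ for all large $j$. Hence $\rho_j$ is negligible.

*Step 4: the vector field.* Divide $[1-2^{-j},1-2^{-j-1}]$ into equal parts, one for each move of $W_j^{-1}$. Perform the moves in order, multiplying each field by its duration and by a rescaled copy of a fixed bump. On this interval, all derivatives of order $k$ of the resulting field are bounded by

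$$C_k(2^jK_{j+1}^q)^{k+1}K_{j+1}^k\,\rho_j^{1/q},$$

which tends to zero as $j\to\infty$. The field therefore extends smoothly by zero outside $[0,1)$.

Its flow from $0$ to $1-2^{-j}$ is $A_j^{-1}$, and $|A_j^{-1}-H_j|\le\rho_j$ on $\mathbb R^V$. Letting $j\to\infty$ proves the lemma. ∎

### 3.2 Realization with Multiple Time-delays

We now place the tree inside the delay system. Only two distinct subsystems are needed.

**Theorem 1** *Let $T>\alpha_1$ and $d\le nN$. Then the minimum durations can be chosen so that $\mathcal T$ is universal. The realizing systems can be taken with $\phi=0$, with $\Phi$ linear, and with $f^i=f+u_iB(t)$, where the $u_i$ alternate between $0$ and $1$.*

*Proof* Let $V=S\times\{1,\dots,n\}$ and $o=(0,1)$. The parent of $(0,i)$ is $o$ for $i>1$. For each $s\in S\setminus\{0\}$, choose $j$ with $s-\alpha_j\in S$, and let $(s-\alpha_j,1)$ be the parent of every $(s,i)$.

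Choose $\gamma>0$ so that distinct elements of $S\cup\{T\}$ differ by more than $4\gamma$. Define

$$I_s=[T-s-3\gamma,\,T-s-2\gamma]\quad(s\in S),$$

$$L_s=(T-s-4\gamma,\,T-s-3\gamma)\quad(s\ne0),\qquad L_0=(T-\alpha_1-2\gamma,\,T-\alpha_1-\gamma).$$

These intervals are disjoint. Each $L_s$ precedes $I_s$ and follows every $I_{s'}$ with $s'>s$.

Select $d$ vertices. To each selected $(s,i)$ assign a closed subinterval of $L_s$, these subintervals being disjoint. Let $B$ be smooth and supported in small disjoint neighbourhoods of them, inside the $L_s$. It is to equal the $i$th unit vector on the subinterval for $(s,i)$, and a multiple of that vector on the corresponding neighbourhood.

Let $\tau_1^0<\dots<\tau_d^0$ be the midpoints, and put $\tau^0_0=0$ and $\tau^0_p=T$. Set $\Delta_k=\tau_k^0-\tau_{k-1}^0-\eta$. Then $|\tau_k-\tau_k^0|\le p\eta$ on $\mathcal T$, so for small $\eta>0$ each switching time stays in its own subinterval.

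Let $u(t)=u_k$ on $(\tau_{k-1},\tau_k]$, and define

$$y_s(\tau)=\int_0^{T-s-3\gamma}u(t)B(t)\,dt\in\mathbb R^n,\qquad s\in S.$$

The map $y:\mathcal T\to\mathbb R^V$ is affine. It is injective, since the earliest $y_s$ and the successive differences give each $\pm\tau_k$ up to a constant. Given $F$, we can therefore choose a smooth $G$ with $G\circ y=F$ on $\mathcal T$. Apply Lemma 2 with $Q=y(\mathcal T)$.

For $t=T-s-3\gamma+\gamma\theta\in I_s$, let the $i$th component of $f$ be $\gamma^{-1}h_{(s,i)}(\theta,z)$. Here $z_{(s,k)}$ is replaced by $x_k(t)$, and $z_{(s+\alpha_j,k)}$ by $x_k(t-\alpha_j)$. By locality, no other coordinates occur. On $[T-\gamma,T]$, let the first component of $f$ be $-\psi(t)x_1(t-\alpha_1)$, where $\psi$ is a bump supported there. In all other cases the components of $f$ are zero. Then $f$ is smooth and satisfies Assumption 2.

Let $z$ solve (4) with $z(0)=y(\tau)$. Up to the end of $I_0$, consider the function that equals $z_s(\theta)$ on each $I_s$ and equals $\int_0^tuB$ elsewhere. It is continuous because $z_s(1)=z_s(0)$ for $s\ne0$. It solves (1), so it is the state trajectory.

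At the end of $I_0$ we thus have $x_1=y_o+\varepsilon F(\tau)$. For $t\in[T-\gamma,T]$, the time $t-\alpha_1$ lies between $L_0$ and $I_0$, where $x_1=y_o$. Hence $x_1(T)=\varepsilon F(\tau)$. Take $\Phi(x)=x_1/\varepsilon$. ∎

### 3.3 Realization with Prescribed Minimum Durations

Theorem 1 chooses the feasible set. If the last subsystem lasts long enough, any feasible set will do.

**Theorem 2** *Let $n=m=1$, with delay $\alpha$. If $\Delta_p>(2p+1)\alpha$, then $\mathcal T$ is universal, and two alternating subsystems suffice.*

*Proof* Rescale time so that $\alpha=1$. Put $D=2d+1$ and $t_0=T-D-2$, so that $\tau_d<t_0$ on $\mathcal T$. Take $\phi=0$ and $f^i=f+u_i$, where the $u_i\in\{0,1\}$ alternate and $u_p=0$. Up to time $t_0$, use

$$\dot x(t)=b(t)x(t-1)+u(t),$$

where $b$ is smooth, positive before $t_0$, and zero from $t_0$ on.

*Step 1: recovering $\tau$ from the state.* For smooth $a$ supported in $(t_0-1,t_0)$, put $\ell_a(\tau)=\int ax\,dt$. Integration by parts gives

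$$\ell_a(\tau)=\int_0^{t_0}\lambda u\,dt,\qquad\lambda(t)=\int_t^\infty\{a(s)+b(s+1)\lambda(s+1)\}\,ds.$$

Thus $\ell_a$ is smooth, and its $C^1$ norm is at most a constant times $\sup_t|\int_t^\infty a|$. Replacing $\int_t^\infty a$ by $1$ in the definition of $\lambda$ shows that $x(t_0|\tau)$ is smooth as well.

The functions $\ell_a$ separate points. Indeed, suppose that the difference $\xi$ of two trajectories vanishes on $(t_0-1,t_0)$ but not on all of $(0,t_0)$. Let $t_1\le t_0-1$ be the right end of its support in $[0,t_0)$. Almost everywhere on $[t_1,t_1+1]$, the continuous function $b(t)\xi(t-1)$ equals a difference of two inputs, which is an integer. It vanishes at $t_1+1$, so it vanishes throughout. This contradicts the choice of $t_1$. Hence $\xi=0$, and the two inputs agree.

They also separate tangent vectors. By [1, Theorem 4], the state variation $\Lambda$ in a direction $c\in\mathbb R^d$ solves $\dot\Lambda=b\Lambda(\cdot-1)$ between switches and jumps by $\pm c_k$ at $\tau_k$. If $\Lambda$ vanishes on $(t_0-1,t_0)$, this equation forces it to vanish on all earlier intervals in turn. Thus $c=0$.

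By compactness, finitely many $\ell_a$ form an injective immersion on a compact convex neighbourhood of $\mathcal T$. This property persists under small $C^1$ perturbations. Divide $(t_0-1,t_0)$ into $L$ equal cells, and let $\psi_l$ be a bump in the middle third of cell $l$. Replace each chosen $a$ by $\sum_l(\int_{\text{cell }l}a)\psi_l$. The primitives converge uniformly as $L\to\infty$, and the last two cells eventually contribute nothing. For large $L$, the map $Y=(\ell_{\psi_l})_{l\le L-2}$ is therefore an injective immersion near $\mathcal T$.

An injective immersion of a $d$-manifold remains one after a suitable linear map to $\mathbb R^{2d+1}$ (Whitney; see [17, Chapter 6]). Choose a matrix $A$ with $D$ rows such that $AY$ is an injective immersion near $\mathcal T$.

*Step 2: evaluating $F$.* Put $z_j(\theta)=x(T-j-1+\theta)$ for $\theta\in[0,1]$ and $0\le j\le D+2$. For $j\le D+1$, we are free to prescribe $dz_j/d\theta$ as a function of $(\theta,z_j,z_{j+1})$.

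Let $E_{jk}(\beta)$ be the elementary matrix that adds $\beta z_k$ to $z_j$. A bump realizes $E_{j,j+1}(\beta)$ on any $\theta$-interval. The identity

$$E_{ij}(\beta)E_{jk}(1)E_{ij}(-\beta)E_{jk}(-1)=E_{ik}(\beta),\qquad i<j<k,$$

then realizes every $E_{jk}(\beta)$ with $j<k\le D+1$.

Transfer the cells and the bumps $\psi_l$ to the variable $\theta$. In the three thirds of each cell $l\le L-2$, do the following in order:

1. Apply $E_{j,D+1}(-A_{jl})$ for $j=1,\dots,D$.
2. Let $dz_{D+1}/d\theta=\psi_lz_{D+2}$.
3. Apply $E_{j,D+1}(A_{jl})$ for $j=1,\dots,D$.

This adds $Y_l$ to $z_{D+1}$ and $A_{jl}Y_l$ to $z_j$. Accordingly, define

$$y_{D+1}=x(t_0)+\sum_lY_l,\qquad y_j=y_{j+1}+(AY)_j\quad(1\le j\le D),\qquad y_0=y_1.$$

The map $y$ is a smooth injective immersion near the compact set $\mathcal T$. Hence $F=G\circ y$ on $\mathcal T$ for some smooth $G$.

In cell $L-1$, apply Lemma 2, with time rescaled, to the path $0,1,\dots,D+1$ rooted at $0$. In cell $L$, apply $E_{01}(-1)$. The continuity conditions $z_j(0)=z_{j+1}(1)$ are satisfied with $z=y(\tau)$ at the start of cell $L-1$. Therefore

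$$x(T)=y_0+\varepsilon F(\tau)-y_1=\varepsilon F(\tau).$$

Take $\Phi(x)=x/\varepsilon$. ∎

## 4 Lower Bounds

### 4.1 Preliminaries

A smooth map *has growth $\nu$* at a point if its partial derivatives of orders $0,\dots,k$ at that point generate a field of transcendence degree $O(k^\nu)$ over $\mathbb Q$. A map has growth $\nu$ if each of its components depends on at most $\nu$ variables. Affine maps have growth $0$. Growth $\nu$ is preserved by forming tuples and, by the chain rule, by composition.

**Lemma 3** *There is a real entire function $F_d$ of $d$ variables such that, at almost every point of $\mathbb R^d$, neither $F_d$ nor any $\partial F_d/\partial\tau_i$ has growth $d-1$.*

*Proof* Let $F_d=\sum_\beta c_\beta\tau^\beta/\beta!$, where the $c_\beta\in(0,1)$ are algebraically independent over $\mathbb Q$. A nonzero rational polynomial in the derivatives of $F_d$ is an entire function that does not vanish at $0$, so its real zero set is null. There are countably many such polynomials. Thus all derivatives of $F_d$ are algebraically independent at almost every point. There are $\binom{k+d}{d}$ derivatives of order at most $k$, and this number is not $O(k^{d-1})$. The same count applies to each $\partial F_d/\partial\tau_i$. ∎

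**Lemma 4** *Let $\nu'\ge\nu$. Suppose that each component of each field in (2) depends on at most $\nu'$ of the variables $t,z_1,\dots,z_\nu$. Then $\Psi(z(b_L))$ has growth $\nu'$ at every $\tau^*\in U$.*

*Proof* Put $b_l^*=b_l(\tau^*)$, and let $\mathcal F^l(t,s,\cdot)$ be the flow of $X^l$ from time $s$ to time $t$. Factor the $l$th stage as

$$\mathcal F^l(b_l,b_l^*,\cdot)\circ\mathcal F^l(b_l^*,b_{l-1}^*,\cdot)\circ\mathcal F^l(b_{l-1}^*,b_{l-1},\cdot).$$

The middle factor is a map of $\nu$ variables, as is $\Psi$.

For the outer factors, we need the derivatives of $\mathcal F=\mathcal F^l$ at a point $(b^*,b^*,z^*)$. They are determined recursively by

$$\partial_t\mathcal F=X^l(t,\mathcal F),\qquad\partial_s\mathcal F=-D_z\mathcal F\,X^l(s,z),\qquad\mathcal F(s,s,z)=z.$$

Hence those of order at most $k$ are integer polynomials in $z^*$ and in the derivatives of $X^l$ of order at most $k$ at $(b^*,z^*)$. Only $O(k^{\nu'})$ of the latter are nonzero. All the factors therefore have growth $\nu'$. ∎

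Call $\tau$ *nonresonant* if $T$ and the numbers $s+\tau_k$, for $s\in S$ and $0\le k\le d$, are all distinct. This excludes finitely many hyperplanes. Let $m'$ be the number of delays smaller than $T$. The next lemma is Bellman's construction [6], applied to (1).

**Lemma 5** *Near each nonresonant interior point of $\mathcal T$, the cost of a smooth system has a delay-free reformulation of dimension $nN$. Each component of its fields depends on at most $1+n(m'+1)$ variables.*

*Proof* Put $z_s(t)=x(t-s)$ for $s\in S$ and $t\in[0,T]$. For $t<s$, we have $\dot z_s=\dot\phi(t-s)$. For $t-s\in(\tau_{i-1},\tau_i)$,

$$\dot z_s=f^i(t-s,z_s,z_{s+\alpha_1},\dots,z_{s+\alpha_m}),$$

where $z_{s+\alpha_j}$ is replaced by $\phi(t-s-\alpha_j)$ if $s+\alpha_j\ge T$. The field changes only at the times $s+\tau_k<T$, whose order is locally constant. Finally, $z_s(0)=\phi(-s)$ and $J=\Phi(z_0(T))$. ∎

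### 4.2 The Number of Switching Times

**Theorem 3** *Suppose that $S$ contains a number other than $0,\alpha_1,\dots,\alpha_m$, as it does whenever $T>\alpha_1+\alpha_m$. Then a universal feasible set with $d$ switching times exists if and only if*

$$d\le nN.$$

*If $d>nN$, then no smooth system has cost $F_d$ on any nonempty open subset of its feasible set.*

*Proof* The hypothesis implies $T>\alpha_1$, so sufficiency follows from Theorem 1. It also gives $N\ge m'+2$, and hence $1+n(m'+1)\le nN$. By Lemmas 4 and 5, the cost of a smooth system has growth $nN$ almost everywhere. If $d>nN$, Lemma 3 shows that it cannot equal $F_d$ on an open set. ∎

**Remark 1** If $T>\alpha_1$ but the hypothesis on $S$ fails, the threshold is exactly $nN+1$. Lemmas 3–5 exclude larger values. To attain it, modify the proof of Theorem 1 by placing one more switching time inside $I_0$ and using no dynamics on the other $I_s$. Every $y_s$ with $s\ne0$ is now a delayed state on $I_0$.

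Write $F=G(y,\tau_d)$ with $G$ compactly supported. Let $\chi$ be smooth, supported in $I_0$, and equal to $1$ on the range of $\tau_d$. For small $\varepsilon$, the relation $x_1(t)=y_o+\varepsilon\chi(t)G(y,t)$ can be solved smoothly for $y_o$, so differentiating it defines a subsystem. Use that subsystem on $I_0$ before $\tau_d$, and the zero field on $I_0$ after $\tau_d$. The final subtraction again leaves $\varepsilon F$.

### 4.3 The Dimension of Delay-free Reformulations

**Theorem 4** *Fix $n$, the delays and $T>\alpha_1$.*

*(i) The cost of every smooth system has a delay-free reformulation of dimension $nN$ near almost every feasible point.*

*(ii) For every $d\ge nN$, there are minimum durations and a smooth system with two alternating subsystems for which every delay-free reformulation of $J$, on any nonempty open subset of $\mathcal T$, has dimension*

$$\nu\ge nN-1.$$

*If the fields of the reformulation do not depend on time, then $\nu\ge nN$. For $d=nN$, the same bounds hold with any $\partial J/\partial\tau_i$ in place of $J$.*

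*Proof* Part (i) is Lemma 5. For (ii), realize $F_{nN}$ by Theorem 1. If $d>nN$, confine the extra switching times to intervals on which $B=0$, so that they do not affect the cost. By Lemma 4, a function with a reformulation of dimension $\nu$ has growth $\nu+1$, and has growth $\nu$ if the fields do not depend on time. Lemma 3 gives the stated bounds. ∎

In the same way, Theorem 2 gives, on each feasible set that it covers, a scalar system for which $\nu\ge d-1$. This is within one of the trivial reformulation that stores all of $\tau$ in the state.

### 4.4 Continuously Differentiable Data

The preceding obstructions use infinitely many derivatives. For one delay, the order $nN$ is still a barrier under Assumptions 1 and 2 alone, even for uniform approximation.

**Theorem 5** *Let $m=1$ and $d\ge4nN+2$. For any minimum durations, there are a convex quadratic polynomial $F$ and a constant $c>0$ such that $\max_{\mathcal T}|J-F|\ge c$ for every system satisfying Assumptions 1 and 2.*

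*Proof* Put $h=2nN+1$, and call $t\bmod\alpha$ the *phase* of $t$. Choose an interior point $\tau^*$ of $\mathcal T$ whose coordinates have distinct nonzero phases. Choose $\beta\in(0,\alpha)$, different from these phases, so that exactly $h$ of them lie in $(0,\beta)$.

Let $\tau(a,b)$ be obtained from $\tau^*$ by adding $a\in\mathbb R^h$ to those $h$ coordinates and $b\in\mathbb R^h$ to $h$ of the others. Choose $\rho>0$ so that, for $|a|,|b|\le\rho$, this point is feasible and no phase reaches $0$ or $\beta$. Put $F=|a-b|^2$.

Record the state at $T$ and at all times in $(0,T)$ with phase $0$ or $\beta$. The record consists of at most $2nN=h-1$ numbers, and it depends continuously on $\tau$ by Gronwall's inequality. By the Borsuk–Ulam theorem, there is an $a$ with $|a|=\rho$ such that $\tau(a,a)$ and $\tau(-a,-a)$ have the same record.

Follow the first of these two trajectories at phases in $[0,\beta]$, and the second at the remaining phases. The resulting function is continuous because the records agree. Since the delay preserves phases, it solves (1) for $\tau(a,-a)$. Hence $J(\tau(a,-a))=J(\tau(a,a))$. The values of $F$ at these two points are $4\rho^2$ and $0$, so we may take $c=2\rho^2$. ∎

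## 5 Examples

Table 1 evaluates the threshold for the dimensions, delays and horizons of the three examples in [1], and for a variant of the second with incommensurate delays. The entries describe the worst smooth system with these data, and not the particular models in [1].

**Table 1** The threshold $nN$ and the lower bound of Theorem 4.

| $n$ | Delays | $T$ | $N$ | $nN$ | Lower bound on $\nu$ |
|---|---|---|---|---|---|
| 2 | $0.1$ | 1 | 10 | 20 | 19 |
| 2 | $0.1,\ 0.5$ | 1.5 | 15 | 30 | 29 |
| 2 | $0.1,\ 0.1\sqrt2$ | 1.5 | 92 | 184 | 183 |
| 4 | $0.16$ | 24.16 | 151 | 604 | 603 |

The bound can be exponential in the number of delays. Take $m$ rationally independent delays in $(1,2)$, and let $T=2m$. All combinations with $\sum_jk_j\le m$ are distinct and belong to $S$, so $N\ge\binom{2m}{m}$. Theorem 4 then gives a scalar system whose delay-free reformulations need at least $\binom{2m}{m}-1$ states. The method in [1] obtains the gradient of the same cost from two scalar delay equations.

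## 6 Conclusions

For smooth time-dependent subsystems and $T>\alpha_1+\alpha_m$, we have shown that $nN$ is the largest number of switching times for which a feasible set can be universal. On a universal set, a method that sees only the cost and its gradient faces a general smooth minimization problem over a simplex. We have also determined, to within one state, the worst-case dimension of a local delay-free reformulation. Thus no substantially smaller exact reformulation than Bellman's can replace the direct treatment of delays in [1] in general. Our constructions use non-analytic, time-dependent subsystems. They do not settle the corresponding questions for analytic or autonomous delay systems, or for approximate reformulations.
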